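# Exact and robust randomized inference for U-quantiles of independent data with bounded deficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. data and an arbitrary kernel of fixed dimension $m$, we construct randomized confidence bounds for the $p$-quantile of the kernel distribution. Their coverage equals the nominal level whenever that distribution is continuous and $n\ge n_0$, where $n_0$ depends neither on the kernel nor on the law of the data. In particular, moving the level of a generalized median by $O_p(1/n)$ makes it exactly median unbiased. The bounds have asymptotic breakdown point at least $\min(p,1-p)/m$. For non-degenerate kernels and least favourable local alternatives, the underlying test loses only a bounded number of observations against the Neyman–Pearson test.

For geometrically $\beta$-mixing data with positive long-run variance, a variant has coverage error smaller than every power of $1/n$. Its quantile level is within $O_p((\log n)^6/n)$ of the level one would use if that variance were known.

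MSC 62G15, 62G30, 62G35, 60G10

## 1 Introduction

A $U$-quantile is a quantile of the values that a kernel takes on all $m$-subsets of a sample. Such quantiles are the building blocks of the generalized $L$-statistics of Serfling (1984). Fischer, Fried and Wendler (2014) proved a central limit theorem for these statistics under strong mixing, for kernels of arbitrary dimension. Their simulations show how far a limit theorem can be from an accurate interval. For the generalized median with $n=100$ and $m=2,3,4$, nominal 90% subsampling intervals covered in about 72% to 80% of the runs, for independent and weakly dependent data alike.

For $m=1$ and independent data this problem does not arise. The randomized sign test yields an order statistic that has exact coverage, resists outliers, and has a rank within $O_p(1)$ of the rank suggested by the normal approximation. We show that these three properties can be had together for kernels of every dimension.

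Let $(X_i)$ be a stationary sequence in a standard Borel space with marginal law $F$, and let $Y_1,\dots,Y_m$ be independent with law $F$. A kernel is a measurable symmetric real function $h$ of $m$ arguments. For an $m$-subset $S$ of $[n]=\{1,\dots,n\}$ write $X_S=(X_i)_{i\in S}$. Put
$$H_n(t)=\binom nm^{-1}\sum_S 1_{[h(X_S)\le t]},\qquad H_F(t)=\mathbb P(h(Y_1,\dots,Y_m)\le t),$$
and $H_n^{-1}(v)=\inf\{t:H_n(t)\ge v\}$. If $H_F(\xi)=p$, set
$$g_1(x)=\mathbb P(h(x,Y_2,\dots,Y_m)\le\xi)-p,\qquad \sigma^2=m^2\sum_{l\in\mathbb Z}\operatorname{Cov}(g_1(X_0),g_1(X_l)).$$

**Definition 1.1.** Let $\omega$ be uniform on $(0,1)$ and independent of the data. A statistic $L=L(X_1,\dots,X_n,\omega)$ is an *exact lower bound of level $u$* for $\xi$ if $\mathbb P(L\le\xi)=u$. For $u=1/2$ it is called *median unbiased*.

If $\sigma$ were known, the normal approximation would suggest the bound $H_n^{-1}(p_n)$, where
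$$p_n=p-z_u\sigma/\sqrt n,\qquad z_u=\Phi^{-1}(u).$$

**Example 1.1.** The kernel $(x_1+x_2)/2$ with $p=1/2$ gives the Hodges–Lehmann estimator. The exactness of the Wilcoxon interval rests on symmetry of $F$, which we do not assume.

**Example 1.2.** The slope between two points in the plane gives the Theil–Sen estimator. Its classical interval assumes that the errors are independent of the regressor. We need only i.i.d. pairs.

**Definition 1.2.** The coefficient $\beta(l)$ is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge l}$ and the product of their laws. The sequence is *geometrically $\beta$-mixing* if $\beta(l)=O(e^{-cl})$ for some $c>0$.

Exactness alone is easy: split the sample into disjoint $m$-tuples and apply the sign test (cf. Hoeffding, 1963; Schlag, 2008). In general this loses a fixed fraction of the information.

For the mean of a bounded variable, Romano and Wolf (2000) combined finite-sample validity with first-order efficiency. Betting constructions are due to Voráček and Orabona (2025) and Martinez-Taboada and Ramdas (2026). The closest work is *Leave-One-Out Testing by Betting* (2027), which gives exact coverage and first-order optimal width for a bounded mean; see also the leave-one-out duality of Zhu and Duchi (2026).

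Such methods can be applied to the $U$-statistics of disjoint blocks of length $\ell$. However, the variance then typically grows by a relative amount of order $1/\ell$, and only $n/\ell$ blocks remain for studentization. One should therefore expect to lose at least of order $\sqrt n$ observations. We reduce the loss to $O(1)$. This is the order that Student's test pays for an unknown normal variance (Hodges and Lehmann, 1970).

Our tests have the leave-out form $u+\sum_S g(X_S)\psi(X_{[n]\setminus S})$. As in Stein (1972) and the leave-one-out papers above, this has mean $u$ whenever $g$ has mean zero. The difficulty is to choose $\psi$ so that the test lies in $[0,1]$, is monotone, and passes from $0$ to $1$ within a window of width $1/n$, on every sample. We obtain $\psi$ from a binomial likelihood ratio averaged over all partitions of the sample.

Section 2 states the results and Section 3 applies them to the Pareto tail index. Section 4 contains the construction and Section 5 the proofs of the theorems.

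## 2 Main Results

Fix $m\ge1$, $p\in(0,1)$ and $u_0\in(0,1/2)$. Levels $u$ range over $[u_0,1-u_0]$. None of the statistics below requires knowledge of the law of the data.

**Theorem 2.1.** There are $n_0,c,C>0$, depending only on $m,p,u_0$, with the following property. For every $n\ge n_0$ and every kernel $h$ there are statistics $L_u$ that are symmetric in the observations, non-increasing in $u$, always equal to one of the values $h(X_S)$, and satisfy (i)–(iv).

(i) If the $X_i$ are i.i.d. and $H_F(\xi)=p$, then
$$\mathbb P(L_u\le\xi)=u.$$
For i.i.d. data and any $p$-quantile $\xi$ of $H_F$, we have $\mathbb P(L_u<\xi)\le u\le\mathbb P(L_u\le\xi)$.

(ii) For every sample and $x>0$, with probability at least $1-C(e^{-cx}+e^{-\sqrt n})$ over $\omega$,
$$H_n^{-1}(p-x/n)\le L_{1/2}\le H_n^{-1}(p+x/n).$$

(iii) If the $X_i$ are i.i.d., $H_F(\xi)=p$ and $\sigma>0$, then
$$H_n^{-1}(p_n-\Delta_n)\le L_u\le H_n^{-1}(p_n+\Delta_n)\tag{1}$$
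with $\Delta_n=O_p(1/n)$. If also $H_F'(\xi)$ exists and is positive, then $L_u=H_n^{-1}(p_n)+O_p(1/n)$.

(iv) If at most $\min(p,1-p)\,n/m-6n^{3/4}$ observations are replaced arbitrarily, then for every $\omega$ the bound $L_u$ lies between the smallest and the largest kernel value of the untouched observations.

Since the bounds are nested, $[L_{1-u},L_u)$ has coverage exactly $1-2u$ when $u<1/2$, the data are i.i.d. and $H_F(\xi)=p$. Under dependence we obtain an approximate version.

**Theorem 2.2.** For every kernel $h$ there are statistics $L_u$, always lying between $H_n^{-1}(p-n^{-1/4})$ and $H_n^{-1}(p+n^{-1/4})$, with the following property. If $(X_i)$ is geometrically $\beta$-mixing, $H_F(\xi)=p$ and $\sigma>0$, then
$$\mathbb P(L_u\le\xi)=u+O(n^{-r})\quad\text{for every }r>0,$$
and (1) holds with $\Delta_n=O_p((\log n)^6/n)$.

No continuity or variation condition on $h$ is needed. Neither is a Cramér condition, as used for the block bootstrap by Götze and Künsch (1996).

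**Remark 2.1.** These are existence results. We have not optimized the constants or studied computation, and we make no claim about samples of size 100. We treat $U$-quantiles and bounded $U$-statistics, not all generalized $L$-statistics. Theorem 2.2 assumes more than strong mixing.

### 2.1 $U$-statistics

Theorem 2.1 follows by inverting a test. Let $G$ be a kernel with values in $[0,1]$ and write $G_S=G(X_S)$. Let $U_n$ be the average of all $G_S$, and let $U_n^{(i)}$ be the average over $S\ni i$. Using the variance estimator of Sen (1960), put
$$\hat\sigma_n^2=\frac{m^2}{n}\sum_{i=1}^n(U_n^{(i)}-U_n)^2,\qquad T_n=n(U_n-p)+z_u\sqrt n\,\hat\sigma_n .$$
The Wald test of $\mathbb EG\le p$ at nominal level $u$ rejects when $T_n>0$. The next theorem makes it exact by a change that is essentially confined to $T_n=O(1)$.

**Theorem 2.3.** There are $n_0,c,C>0$, depending only on $m,p,u_0$, such that for $n\ge n_0$ there are continuous functions $\varphi_u$ of the array $(G_S)$ with values in $[0,1]$. They are invariant under permutations of $[n]$, non-decreasing in $u$ and in every $G_S$, and satisfy the following.

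(a) For i.i.d. data and every $G$, we have $\mathbb E\varphi_u=u$ if $\mathbb EG=p$. Moreover, $\mathbb E\varphi_u\le u$ if $\mathbb EG\le p$, and $\mathbb E\varphi_u\ge u$ if $\mathbb EG\ge p$.

(b) For every array,
$$|\varphi_u-1_{[T_n>0]}|\le Ce^{-c|T_n|}+3e^{-\sqrt n}.$$

(c) If $G_S=0$ for all $S$ avoiding some set of at most $pn/m-6n^{3/4}$ indices, then $\varphi_u=0$. If $G_S=1$ for all $S$ avoiding some set of at most $(1-p)n/m-6n^{3/4}$ indices, then $\varphi_u=1$.

**Theorem 2.4.** Consider i.i.d. data. Fix $G$ and $F$ with $\mathbb E_FG=p$, and suppose that $g_1(x)=\mathbb EG(x,Y_2,\dots,Y_m)-p$ has positive variance. Put $f=g_1/\|g_1\|_2$. For fixed $\theta>0$, consider the least favourable alternatives
$$dF_n=(1+\theta f/\sqrt n)\,dF.$$
Let $\pi_{j,n}$ be the power of the most powerful level $u$ test of $F$ against $F_n$ based on $j$ observations. Then there are constants $C$ and $d\in\mathbb N$, not depending on $n$, such that for all large $n$
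$$\mathbb E_{F_n}\varphi_u\ \ge\ \pi_{n,n}-C/n\ \ge\ \pi_{n-d,n}.$$

Thus a test that is exact for all distributions does as well with $n$ observations as a test that knows both $F$ and $F_n$ can do with $n-d$.

## 3 Application: The Generalized Median Estimator

Let $F$ be a Pareto law with tail index $\alpha$ and unknown scale, and let $m\ge2$. The generalized median of Brazauskas and Serfling (2000) is $\hat\alpha_{GM}=H_n^{-1}(1/2)$ for the kernel
$$h(x_1,\dots,x_m)=\frac{\operatorname{med}(\chi^2_{2m-2})}{2\sum_{i}(\log x_i-\log\min_jx_j)}.$$
We set $h=0$ if the denominator vanishes. For independent arguments, $\alpha$ times the denominator has law $\chi^2_{2m-2}$. Hence $H_F(\alpha)=1/2$ and $H_F'(\alpha)>0$. Also $g_1(x)=1/2$ for large $x$, so $g_1$ has positive variance.

For independent data, Theorem 2.1 gives an exactly median unbiased estimator
$$L_{1/2}=\hat\alpha_{GM}+O_p(1/n)$$
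together with exact intervals. Their asymptotic breakdown point is at least $1/(2m)$, compared with $1-2^{-1/m}$ for $\hat\alpha_{GM}$. For $m=2$ these values are 25% and 29%.

Within the i.i.d. Pareto model, exact intervals also follow from the fact that $\hat\alpha_{GM}/\alpha$ is a pivot. Ours remain exact for the median of $H_F$ when the Pareto model is wrong, provided $H_F$ is continuous.

Under unknown serial dependence that pivot is lost. Suppose, for example, that $(X_i)$ is a stationary Gaussian AR(1) process with coefficient $\varrho$, transformed to Pareto margins. It is geometrically $\beta$-mixing, and the Hermite expansion gives
$$\sigma^2\ge m^2\,\frac{1-|\varrho|}{1+|\varrho|}\operatorname{Var}g_1(X_0)>0.$$
Theorem 2.2 then gives bounds for $\alpha$ with coverage error $O(n^{-r})$ for every $r$, without using the AR(1) structure.

## 4 Preliminary Results

This section is deterministic. Constants depend only on $m$, and in Lemma 4.4 also on $u_0$.

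Let $\mathcal S$ be a family of $m$-subsets of $[n]$ and let $g=(g_S)\in[-1,1]^{\mathcal S}$. Put
$$M=\binom{n-1}{m-1},\qquad \langle f_S\rangle=\frac1M\sum_{S\in\mathcal S}f_S,\qquad s=\langle g_S\rangle,\qquad d_i=\frac1M\sum_{S\ni i}g_S.$$
We use one model for independent data and another for dependent data.

**Model I.** Here $n=Nm$ with $N\ge2$, and $\mathcal S$ consists of all $m$-sets. Two sets are *compatible* if they are disjoint. With $\mathbb E^*$ denoting the average over partitions $S_1,\dots,S_N$ of $[n]$ into $m$-sets, let
$$Z(\lambda)=\mathbb E^*\prod_{j=1}^N(1+\lambda g_{S_j}).$$
Put $\mu=s/N$, $V=\sum_i(d_i-\mu)^2+N\mu^2$, $Q=1$ and $\Gamma=V+1$.

**Model II.** For an integer $q\ge1$, the family $\mathcal S$ consists of the $m$-sets whose elements are more than $q$ apart. Two sets are *compatible* if their distance exceeds $q$. Let
$$Z(\lambda)=\sum_{\mathcal A}\prod_{S\in\mathcal A}\frac{\lambda g_S}{M},$$
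where $\mathcal A$ runs over the families of pairwise compatible sets, including the empty family. Put $V=\sum_{|i-j|\le q}d_id_j$, $Q=2q+1$ and $\Gamma=nQ^2$.

In both models $Z$ is a multi-affine polynomial in the variables $\lambda g_S$, and $Z(0)=1$. Define polynomials $Z_S$ and $Z_{S,T}$ by
$$M\,\partial Z/\partial g_S=\lambda Z_S,\qquad M\,\partial Z_S/\partial g_T=\lambda Z_{S,T}.$$
Then $Z_S$ involves only those $g_T$ for which $T$ is compatible with $S$, and $Z_{S,T}=0$ for incompatible pairs. With primes denoting derivatives in $\lambda$,
$$Z'=\langle g_SZ_S\rangle,\qquad Z_T'=\langle g_SZ_{S,T}\rangle.\tag{2}$$

The proof of the first lemma uses a scaling in the spirit of Sinkhorn (1964). It also uses ratio recursions familiar from matching and hard-core models (Heilmann and Lieb, 1972; Dobrushin, 1996).

**Lemma 4.1.** There is $c_1>0$ such that the following holds in both models. There are $\kappa\in[1,C]$ and numbers $0\le r_S\le CQ$ with $\langle r_S^2\rangle\le C\Gamma$ such that, for $Q|\lambda|\le c_1$ and compatible $S,T$, the quantities $Z,Z_S,Z_{S,T}$ are positive and
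$$\Big|\log\frac{Z_S}{Z}\Big|\le|\lambda|r_S,\qquad\Big|\log\frac{Z_{S,T}}{\kappa Z_T}\Big|\le|\lambda|r_S,\tag{3}$$
$$|Z'/Z-s+\lambda V|\le C|\lambda|\,(|\lambda|\Gamma+Q^2).\tag{4}$$

*Proof for Model I.* For $I\subset[n]$ of size divisible by $m$, let $P(I)$ be the average of $\prod(1+\lambda g_S)$ over the partitions of $I$ into $m$-sets. Then
$$Z=P([n]),\qquad Z_S=P([n]\setminus S),\qquad Z_{S,T}=\kappa P([n]\setminus(S\cup T)),$$
where $\kappa=M/\binom{n-m-1}{m-1}$.

*Scaling.* Extend $g$ to $[n]^m$ by giving it the value $\mu$ on tuples with a repeated entry. Let $x$ be a probability density on $[n]$ with respect to the uniform law. Let $\gamma_x(i)$ be the mean of $g$ when one argument is $i$ and the others are drawn independently from $x$. Let $\bar\gamma_x$ be the mean when all arguments are so drawn.

By Brouwer's theorem there is an $x$ proportional to $1/(1+\lambda\gamma_x(\cdot))$. Averaging identifies the constant of proportionality:
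$$x_i=\frac{1+\lambda\bar\gamma_x}{1+\lambda\gamma_x(i)}.\tag{5}$$

Let $\|\cdot\|$ be the $L^2$ norm for the uniform law, and put $\delta=\|d\|\ge|\mu|$. Note that $n\delta^2\le mV$. For the uniform density we have $\gamma_1(i)-\mu=(1+O(1/n))(d_i-\mu)$. Both $|\gamma_x(i)-\gamma_1(i)|$ and $|\bar\gamma_x-\mu|$ are at most $m\|x-1\|$. Hence (5) gives $\|x-1\|\le C|\lambda|(\delta+\|x-1\|)$. For small $c_1$ it follows that $\|x-1\|\le C|\lambda|\delta$, and then
$$x_i-1=-\lambda(\gamma_1(i)-\mu)+O\big(\lambda^2(|d_i|+\delta)\big).\tag{6}$$
Expanding $\bar\gamma_x$ in powers of $x-1$ yields
$$\bar\gamma_x=\mu-m\lambda\|d-\mu\|^2+O(\lambda^2\delta^2+|\lambda|/n).\tag{7}$$

*Recursion.* Let $\varepsilon_k$ be the maximum of
$$\Big|\log\frac{P(I\setminus i)\,x_j}{P(I\setminus j)\,x_i}\Big|$$
over $i,j\in I$ and sets $I$ with $|I|\ge n-k$ and $m$ dividing $|I|-1$. For $i\ne j$, conditioning on the block of $j$ in the numerator and on that of $i$ in the denominator gives
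$$\frac{P(I\setminus i)}{P(I\setminus j)}=\frac{1+\lambda\,\mathbb E_\nu g_{A\cup j}}{1+\lambda\,\mathbb E_\nu g_{A\cup i}}.$$
Here $\nu$ is the law on $(m-1)$-sets $A\subset I\setminus\{i,j\}$ proportional to $P(I\setminus(A\cup\{i,j\}))$. In particular $\varepsilon_k\le C|\lambda|$ for all $k$.

Write $x_A=\prod_{l\in A}x_l$. Exchanging the elements of $A$ one at a time shows that $\nu(A)$ is proportional to $x_Ae^{O(\varepsilon_{k+m})}$. Since $x$ is bounded, $\nu$ is within $C(\varepsilon_{k+m}+(k+m)/n)$ in total variation of independent sampling from $x$. By (5),
$$\varepsilon_k\le C|\lambda|\big(\varepsilon_{k+m}+(k+m)/n\big).$$
Iterating with $Cc_1\le1/2$ gives $\varepsilon_{2m}\le C|\lambda|/n$. Thus, as functions of $S$, both $Z_S$ and $Z_{S,T}$ (for fixed $T$ and compatible $S$) are proportional to $x_Se^{O(|\lambda|/n)}$.

*Conclusion.* The number $Z$ is the average of $(1+\lambda g_S)Z_S$ over all $S$. Likewise $\kappa Z_T$ is the average of $(1+\lambda g_S)Z_{S,T}$ over the $S$ disjoint from $T$. By (6), the corresponding averages of $(1+\lambda g_S)x_S$ are $1+O(|\lambda|(\delta+1/n))$. This proves (3) with
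$$r_S=C\Big(\sum_{i\in S}|d_i|+\delta+1/n\Big),$$
and $\langle r_S^2\rangle\le C(n\delta^2+1)\le C\Gamma$.

Finally, $Z'/Z=N\tilde\gamma/(1+\lambda\tilde\gamma)$, where $\tilde\gamma$ is the $Z_S$-weighted mean of $g_S$. By the choice of the extension,
$$\tilde\gamma-\mu=(1+O(1/n))(\bar\gamma_x-\mu)+O(|\lambda|/n).$$
So $\tilde\gamma$ also satisfies (7). This gives $Z'/Z=s-\lambda V+O(n\lambda^2\delta^2+|\lambda|)$, which is (4).

*Proof for Model II.* Let $P(I)$ be the sum defining $Z$, restricted to sets contained in $I$. Let $S^q$ be the $q$-neighbourhood of $S$ in $[n]$, so that $|S^q|\le mQ$. Then $Z_S=P([n]\setminus S^q)$ and $Z_{S,T}=P([n]\setminus(S^q\cup T^q))$. For $i\in I$,
$$P(I)=P(I\setminus i)+\frac\lambda M\sum_{i\in S\subset I}g_S\,P(I\setminus S^q).$$

We claim that $P(I)>0$ and $|\log(P(I)/P(I\setminus i))|\le4|\lambda|$. If this holds for smaller sets, then
$$P(I\setminus S^q)/P(I\setminus i)\le e^{4mQ|\lambda|}\le2.$$
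So $|P(I)/P(I\setminus i)-1|\le2|\lambda|$, and the claim follows by induction. This proves (3) with $\kappa=1$ and $r_S=4mQ$.

For $|I|\ge n-mQ$ the recursion now gives $P(I)/P(I\setminus i)=1+\lambda d_i+O(Q\lambda^2+Q|\lambda|/n)$. Therefore
$$Z_S/Z=1-\lambda\sum_{j\in S^q}d_j+O(Q^2\lambda^2+Q^2|\lambda|/n).$$
The sum over $S^q$ equals $\sum_{i\in S}\sum_{|j-i|\le q}d_j$ unless two elements of $S$ are within $2q$ of each other. Such sets have total $\langle\cdot\rangle$-mass $O(Q)$. Hence $\langle g_S\sum_{j\in S^q}d_j\rangle=V+O(Q^2)$, and (2) gives (4). ∎

**The construction.**Fix $a>0$ with $aQ\le c_1$. Integrals in $\lambda$ extend over $(-a,a)$ unless stated otherwise. Let $R_\lambda$ be the distribution function of the tilted Laplace density
$$\rho_\lambda(y)=\frac{a^2-\lambda^2}{2a}\,e^{\lambda y-a|y|}.$$
For $y\ge0$ we have $1-R_\lambda(y)=R_{-\lambda}(-y)=\frac{a+\lambda}{2a}e^{\lambda y-ay}$. Consequently $R_a=0$, $R_{-a}=1$ and
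$$\frac{\rho_\lambda(y)}{a^2}\ \le\ -\partial_\lambda R_\lambda(y)\ \le\ \frac{1+2a|y|}{2a}\,e^{\lambda y-a|y|}.\tag{8}$$

For $u\in(0,1)$ put
$$j(\lambda)=u-1_{[\lambda<0]},\qquad W(\lambda,y)=j(\lambda)\big(R_\lambda(y)-1_{[\lambda<0]}\big)\ge0.$$
Note that $\lambda j(\lambda)>0$ for $\lambda\neq0$. For a positive continuous $f$ on $[-a,a]$, the function $y\mapsto\int fW\,d\lambda$ has derivative $e^{-a|y|}D_f(y)/(2a)$, where
$$D_f(y)=\int j(\lambda)(a^2-\lambda^2)e^{\lambda y}f(\lambda)\,d\lambda.$$
The function $D_f$ has positive derivative and runs from $-\infty$ to $\infty$. Its zero $y[f]$ is therefore the unique minimizer of $\int fW\,d\lambda$. Define
$$\psi_S=\min_y\int Z_S(\lambda)W(\lambda,y)\,d\lambda,\qquad \varphi_u^\circ=u+\langle g_S\psi_S\rangle,\tag{9}$$
and write $y_S=y[Z_S]$ and $y_0=y[Z]$.

By the implicit function theorem, $\psi_S$ is continuously differentiable in $(g,u)$. Its derivatives may be computed with $y=y_S$ held fixed. Letting $y\to\pm\infty$ in (9) shows that
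$$0\le\psi_S\le\min\Big\{u\int_0^aZ_S\,d\lambda,\ (1-u)\int_{-a}^0Z_S\,d\lambda\Big\}.\tag{10}$$

**Lemma 4.2.** We have $|y_S-y_0|\le r_S$ and
$$\langle g_S(y_S-y_0)\rangle=V+O(a\Gamma+Q^2).\tag{11}$$
Moreover, with $J_S=\int\lambda jZ_S\,\rho_\lambda(y_0)\,d\lambda>0$,
$$\Big|\psi_S-\int Z_SW(\lambda,y_0)\,d\lambda\Big|\le Cr_S^2J_S.\tag{12}$$

*Proof.* If $|\log(f_1/f_2)|\le|\lambda|r$, then treating $\lambda>0$ and $\lambda<0$ separately gives $D_{f_1}(y-r)\le D_{f_2}(y)\le D_{f_1}(y+r)$. Hence
$$|y[f_1]-y[f_2]|\le r.\tag{13}$$
Together with (3), this proves the first claim.

Let $\nu$ be the probability measure proportional to $\lambda j(\lambda)(a^2-\lambda^2)e^{\lambda y_0}Z\,d\lambda$. Subtracting $D_Z(y_0)=0$ from $D_{Z_S}(y_S)=0$ gives
$$\int\lambda^{-1}\big(e^{\lambda(y_S-y_0)}Z_S/Z-1\big)\,d\nu=0.$$
Since $ar_S\le C$, Taylor expansion yields
$$y_S-y_0=\int\lambda^{-1}(1-Z_S/Z)\,d\nu+O(ar_S^2).$$
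Multiply by $g_S$, sum, and use (2) and (4). This proves (11).

The difference in (12) equals $\int_{y_0}^{y_S}e^{-a|y|}D_{Z_S}(y)/(2a)\,dy$. The function $D_{Z_S}$ vanishes at $y_S$, and on this interval its derivative is at most $Cae^{a|y_0|}J_S$. This proves (12). ∎

Put $B^2=V+a^{-2}$. We call the array $g$ *regular* if
$$V\ge0,\qquad aQ\le c_0,\qquad a\Gamma+Q^2\le c_0B^2.$$
Here $c_0\le\min(c_1,1/2)$ is a sufficiently small constant depending only on $m$. In Model I with $a=c_0$, **every** array is regular.

**Lemma 4.3.** At a regular array and for all $u\in(0,1)$, we have $\partial\varphi_u^\circ/\partial g_T>0$ for all $T$, $\partial\varphi^\circ_u/\partial u>0$, and $0<\varphi_u^\circ<1$.

*Proof.* Differentiating (9) gives
$$M\frac{\partial\varphi_u^\circ}{\partial g_T}=\psi_T+\Big\langle g_S\int\lambda Z_{S,T}W(\lambda,y_S)\,d\lambda\Big\rangle .$$
Using (2), write this as
$$\Big[\psi_T-\int Z_TW(\lambda,y_0)\,d\lambda\Big]+\int(\lambda Z_T)'\,W(\lambda,y_0)\,d\lambda+\Big\langle g_S\int_{y_0}^{y_S}\!\!\int\lambda jZ_{S,T}\,\rho_\lambda(y)\,d\lambda\,dy\Big\rangle .$$

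The first term is at least $-CQ^2J_T$, by (12).

In the second term we integrate by parts. There are no boundary terms, because $\lambda W$ vanishes at $0$ and at $\pm a$. By (8), the result satisfies
$$\int\lambda jZ_T\,(-\partial_\lambda R_\lambda(y_0))\,d\lambda\ge a^{-2}J_T.$$

In the third term, $\log\rho_\lambda$ is $2a$-Lipschitz. So for $S$ compatible with $T$, (3) shows that the double integral equals
$$\kappa J_T\big(y_S-y_0+O(ar_S^2)\big).$$
The sets incompatible with $T$ have $\langle\cdot\rangle$-mass at most $mQ$, so they contribute $O(Q^2)$ to the left side of (11). The third term is therefore $\kappa J_T(V+O(a\Gamma+Q^2))$.

Altogether, for small $c_0$,
$$M\frac{\partial\varphi_u^\circ}{\partial g_T}\ge J_T\big(B^2-C(a\Gamma+Q^2)\big)>0.$$

Next, $\partial_uW=R_\lambda-1_{[\lambda<0]}$ vanishes at $\pm a$ and jumps by $1$ at $0$. The same splitting, with (2) and $Z(0)=1$, gives
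$$\frac{\partial\varphi_u^\circ}{\partial u}=\int Z\,(-\partial_\lambda R_\lambda(y_0))\,d\lambda+\Big\langle g_S\int_{y_0}^{y_S}\!\!\int Z_S\,\rho_\lambda(y)\,d\lambda\,dy\Big\rangle.$$
As before, this is at least
$$\big(B^2-C(a\Gamma+Q^2)\big)\int Z\rho_\lambda(y_0)\,d\lambda>0.$$
By (10), $\varphi_u^\circ\to0$ as $u\to0$ and $\varphi_u^\circ\to1$ as $u\to1$. Hence $0<\varphi_u^\circ<1$. ∎

**Lemma 4.4.** Let $g$ be regular, $u\in[u_0,1-u_0]$ and $Y=s+z_u\sqrt V$. Then for $|\lambda|\le a$
$$Z(\lambda)\le Ce^{\lambda s},\qquad|y_0+Y|\le C/a,\qquad Z(\lambda)e^{\lambda y_0}\le Ce^{-\lambda^2B^2/8},\tag{14}$$
and
$$|\varphi_u^\circ-1_{[Y>0]}|\le Ce^{-a|Y|/2}.\tag{15}$$

*Proof.* Integrating (4) gives, for small $c_0$,
$$|\log Z-\lambda s+\lambda^2V/2|\le C\lambda^2(|\lambda|\Gamma+Q^2)\le\lambda^2B^2/4.\tag{16}$$
Hence $Z\le C\exp(\lambda s-\lambda^2B^2/4)$, which implies the first bound in (14).

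For the second bound, suppose first that $\varepsilon=1/(a\sqrt V)$ is below a small constant. Substitute $\lambda=w/\sqrt V$ and $y=-s+\zeta\sqrt V$. Up to a positive factor, $D_Z(y)$ becomes
$$\int_{|w|<1/\varepsilon}j(w)(1-\varepsilon^2w^2)\exp\big(\zeta w-w^2/2+\vartheta(w)\big)\,dw.$$
By (16) and regularity, $|\vartheta(w)|\le\min\{w^2/3,\ C\varepsilon(w^2+|w|^3)\}$. For bounded $\zeta$ the integral therefore equals
$$\sqrt{2\pi}\,e^{\zeta^2/2}\big(u-\Phi(-\zeta)\big)+O(\varepsilon).$$
The main term has a simple zero at $\zeta=-z_u$. Thus $y_0+Y=O(\varepsilon\sqrt V)=O(1/a)$.

In the remaining case $\sqrt V\le C/a$, and (16) gives $|\log Z-\lambda s|\le C|\lambda|/a$. By scaling, $y[e^{\lambda s}]=-s+O(1/a)$. Now (13) gives the second bound in this case too. The third bound follows by multiplying $Z\le C\exp(\lambda s-\lambda^2B^2/4)$ by $e^{\lambda y_0}$, since $|y_0+s|\le CB$.

At $\lambda=0$ the function $W(\cdot,y_0)$ jumps by $u-1+R_0(y_0)$. By (2) and integration by parts,
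$$\varphi_u^\circ=1-R_0(y_0)-\int jZ\,\partial_\lambda R_\lambda(y_0)\,d\lambda+\Big\langle g_S\Big(\psi_S-\int Z_SW(\lambda,y_0)\,d\lambda\Big)\Big\rangle.$$
By (8) and (14), the middle term is $O((1+a|y_0|)e^{-a|y_0|})$. By (3) and (14), $J_S\le CaB^{-2}e^{-a|y_0|}$. So (12) bounds the last term by
$$Ca\Gamma B^{-2}e^{-a|y_0|}\le Ce^{-a|y_0|}.$$
Finally, $|1-R_0(y_0)-1_{[y_0<0]}|\le e^{-a|y_0|}$ and $|y_0+Y|\le C/a$. This proves (15). ∎

## 5 Proofs

*Proof of Theorem 2.3.* Assume first that $n=Nm$. Use Model I with $g_S=G_S-p$ and $a=c_0$. Constants may now depend on $m,p,u_0$, and $n$ is large.

*Step 1: the basic test.* The bounded variable $\psi_S$ is a function of the observations outside $S$. Hence $\mathbb E\varphi_u^\circ=u$ for i.i.d. data with $\mathbb EG=p$. Lemma 4.3 gives the range and both monotonicity properties.

Since $\mu=U_n-p$ and $n|\mu|\le|T_n|+C\sqrt n$, we have
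$$|mY-T_n|\le C\sqrt n\,|\mu|\le C+|T_n|/2.$$
Thus (15) gives $|\varphi_u^\circ-1_{[T_n>0]}|\le Ce^{-c|T_n|}$. To obtain (c) as well, we modify the tails of the test.

*Step 2: simplifying the tails.* Put $b=n^{3/4}$. Choose $-a\le\lambda_-<0<\lambda_+\le a$ at which
$$p\log(1+\lambda(1-p))+(1-p)\log(1-\lambda p)$$
takes the same value. This is possible because the function has a strict maximum at $0$. Let
$$\psi_S^+=u\int_0^{\lambda_+}Z_S\,d\lambda,\qquad\psi_S^-=(1-u)\int_{\lambda_-}^0Z_S\,d\lambda,\qquad s_S=Z_S'(0)=s+O(1).$$
Take a smooth function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define $\tilde\varphi_u=u+\langle g_S\tilde\psi_S\rangle$, where
$$\tilde\psi_S=\psi_S+\chi(-s_S/b)(\psi_S^+-\psi_S)+\chi(s_S/b)(\psi_S^--\psi_S).$$
This still depends only on the observations outside $S$, so $\mathbb E\tilde\varphi_u=u$ when $\mathbb EG=p$.

Suppose that $s_S\le-b$. Then $y_S\ge b/2$, by (14) and $V=O(n)$. Moreover,
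$$\psi_S^+-\psi_S=\int jZ_S\,(1-R_\lambda(y_S))\,d\lambda-u\int_{\lambda_+}^aZ_S\,d\lambda=O(e^{-cb}),$$
by (3), (14) and $1-R_\lambda(y)\le e^{\lambda y-ay}$. The derivatives $M\partial/\partial g_T$ and $\partial/\partial u$ obey the same bound, since they only replace $Z_S$ by $\lambda Z_{S,T}$, or $j$ and $u$ by $1$. The case $s_S\ge b$ is symmetric.

So $\tilde\varphi_u-\varphi_u^\circ$ and these derivatives are $O(ne^{-cb})$ on all arrays. By (2),
$$\tilde\varphi_u=uZ(\lambda_+)\ \text{ if }s\le-3b,\qquad\tilde\varphi_u=1-(1-u)Z(\lambda_-)\ \text{ if }s\ge3b.\tag{17}$$

*Step 3: removing the tails.* Given the array, draw a uniform random partition and let $K$ be a sum of independent Bernoulli variables with means $G_{S_1},\dots,G_{S_N}$. Write $\mathbb E^*$ for expectation over both steps. We use three facts.

- For i.i.d. data with $\mathbb EG=p$, the unconditional law of $K$ is $\mathrm{Bin}(N,p)$.
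- Given the array, $K$ has mean $Np+s$ and variance $O(n)$, because two blocks have covariance $O(1/n)$.
- For any function $\tau$, we have $M\,\partial\mathbb E^*\tau(K)/\partial g_T=\mathbb E^*[\tau(K_T+1)-\tau(K_T)]$. Here $K_T$ is the analogous count on $[n]\setminus T$, with mean $Np+s+O(1)$ and variance $O(n)$.

Put $\ell_\pm(k)=(1+\lambda_\pm(1-p))^k(1-\lambda_\pm p)^{N-k}$. Then $Z(\lambda_\pm)=\mathbb E^*\ell_\pm(K)$ and $\ell_\pm(k)\le e^{\lambda_\pm(k-Np)}$. By the choice of $\lambda_\pm$,
$$\ell_+(k)/\ell_-(k)=e^{c'(k-Np)}\quad\text{for some }c'>0.\tag{18}$$
Let
$$f_u(k)=u\,\ell_+(k)1_{[k\le Np-5b]}-(1-u)\,\ell_-(k)1_{[k\ge Np+5b]}.$$
Both $f_u$ and $\partial_uf_u$ are uniformly $O(e^{-cb})$.

Let $\tau_v$ equal $0$ up to $Np-4b$, equal $v$ at $Np$, equal $1$ from $Np+4b$ on, and be linear in between. With $\eta=e^{-\sqrt n}$, define
$$\varphi_u=(1-\eta)\big(\tilde\varphi_u-\mathbb E^*f_u(K)\big)+\eta\,\mathbb E^*\tau_v(K).$$
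Here $v=v(u)$ is the solution of
$$\mathbb E\tau_v(K_0)=u+(1-\eta)\eta^{-1}\mathbb Ef_u(K_0),\qquad K_0\sim\mathrm{Bin}(N,p).$$
This equation is affine in $u$ and $v$. Its solution satisfies $v=u+o(1)$ and has slope $1+o(1)$. By construction, $\mathbb E\varphi_u=u$ when $\mathbb EG=p$. Also $|\varphi_u-\varphi_u^\circ|\le3\eta$, which gives (b).

We check monotonicity in three regions. If $|s|\le3b$, Chebyshev's inequality shows that the derivatives $M\partial/\partial g_T$ and $\partial/\partial u$ of $\eta\mathbb E^*\tau_v(K)$ are at least $c\eta/b$. This dominates the $O(ne^{-cb})$ changes made to $\varphi_u^\circ$.

If $s<-3b$, then (17) gives $\tilde\varphi_u-\mathbb E^*f_u(K)=\mathbb E^*(u\ell_+-f_u)(K)$. As $k$ increases, the integrand equals first $0$, then $u\ell_+$, and finally $u\ell_++(1-u)\ell_-$. By (18) it is non-decreasing in $k$ and in $u$. So is $\tau_{v(u)}$. The case $s>3b$ is symmetric.

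Under the first hypothesis of (c), at most $Np-5b$ blocks of any partition meet the exceptional set. Then $K\le Np-5b$ surely and $s\le-5b$, so $\varphi_u=0$. The second statement is symmetric.

In particular $\varphi_u$ is $0$ at $G\equiv0$ and $1$ at $G\equiv1$. By monotonicity it lies in $[0,1]$. If $\mathbb EG>p$, comparison with the smaller kernel $pG/\mathbb EG$ gives $\mathbb E\varphi_u\ge u$. The case $\mathbb EG<p$ is symmetric, which completes (a).

*Step 4: general $n$.* Average the above test over all subsamples of size $m\lfloor n/m\rfloor$. Removing fewer than $m$ observations changes $U_n$ and $\hat\sigma_n^2$ by $O(1/n)$, and hence $T_n$ by $O(1)$. In Step 3 we may keep $\eta=e^{-\sqrt n}$ with the original $n$. All assertions are preserved. ∎

*Proof of Theorem 2.1.* Let $\varphi_u(t)$ and $T_n(t)$ correspond to $G=1_{[h\le t]}$. As a function of $t$, $\varphi_u(t)$ is a right-continuous step function that increases from $0$ to $1$ and jumps only at kernel values. Put
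$$L_u=\inf\{t:\varphi_u(t)\ge\omega\}.$$
Given the data, $L_u$ has distribution function $\varphi_u(\cdot)$. Part (i) follows from (a), applied to $1_{[h\le\xi]}$ and $1_{[h<\xi]}$. Part (ii) follows from (b) with $z_{1/2}=0$. Part (iv) follows from (c).

For (iii), monotonicity in $t$ gives $|\hat\sigma_n^2(t)-\hat\sigma_n^2(\xi)|\le C|H_n(t)-H_n(\xi)|$. Up to $O(1/n)$, $\hat\sigma_n^2(\xi)$ is a $U$-statistic with bounded kernel and mean $\sigma^2$. Hence, uniformly in $t$,
$$|T_n(t)-n(H_n(t)-p_n)|\le C\sqrt n\,|H_n(t)-p_n|+O_p(1).$$
Together with (b), this proves (1) with $\Delta_n=O_p(1/n)$.

Now suppose that $H_F'(\xi)>0$, and fix $A>0$. Both quantiles $H_n^{-1}(p_n\pm A/n)$ equal $\xi+O_p(n^{-1/2})$. Between them we have $|H_n(t)-p_n|\le A/n$.

The Berry–Esseen theorem for $U$-statistics (van Zwet, 1984) gives a normal approximation with error $O(n^{-1/2})$. It is uniform over bounded kernels whose first projection has variance bounded away from zero. Therefore
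$$\mathbb P(|H_n(t)-p_n|\le A/n)=O(n^{-1/2})$$
uniformly for $t$ near $\xi$. For fixed $A'$, the set of such $t$ with $|t-\xi|\le A'/\sqrt n$ thus has expected length $O(1/n)$. So the two quantiles differ by $O_p(1/n)$, which proves the last claim. ∎

*Proof of Theorem 2.4.* We use the Neyman–Pearson comparison of Bickel, Chibisov and van Zwet (1981). Expectations are under $F$, and constants may depend on $F,G,\theta,u$. Put
$$\Lambda_j=\prod_{i\le j}(1+\theta f(X_i)/\sqrt n),\qquad k=e^{-\theta z_u-\theta^2/2},\qquad \ell=\log(\Lambda_n/k).$$
Since $\mathbb E\varphi_u=u$ exactly,
$$\pi_{n,n}-\mathbb E_{F_n}\varphi_u\le\mathbb E\big[\,|1_{[\ell>0]}-\varphi_u|\,|\Lambda_n-k|\,\big].\tag{19}$$

Let $w=\sum_if(X_i)+z_u\sqrt n$ and $\sigma=m\|g_1\|_2$. Taylor's formula and the Hoeffding decompositions of $U_n$ and $\hat\sigma_n^2$ give
$$|\sqrt n\,\ell-\theta w|+|T_n-\sigma w|\le C\Xi.$$
Here $\Xi$ is $1$ plus finitely many terms of the form
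$$\Big|n^{-j/2}\sum_{i_1<\dots<i_j}f_j(X_{i_1},\dots,X_{i_j})\Big|,\qquad j\le2m,$$
with bounded, completely degenerate kernels $f_j$.

Split $[n]$ into $2m+1$ intervals of almost equal length. Split each of these sums according to the intervals containing its indices. Expanding even powers shows that every normalized piece has bounded moments of all orders. Each piece is also independent of the observations in at least one interval. The classical Berry–Esseen theorem, applied to that interval, gives
$$\sup_x\mathbb E\big[\Xi^3\,1_{[x\le w<x+1]}\big]\le Cn^{-1/2}.\tag{20}$$

Put $D=(|1_{[\ell>0]}-\varphi_u|-3e^{-\sqrt n})_+$. If $|w|$ exceeds a large multiple of $\Xi$, then $\ell$ and $T_n$ have the sign of $w$, and (b) gives $D\le Ce^{-c|w|}$. In all cases, therefore,
$$D|\ell|\le\frac{C\Xi^3}{\sqrt n\,(1+|w|)^2},\qquad D\ell^2\le\frac{C\Xi^2}n.$$
We also have $|\Lambda_n-k|\le C|\ell|+\Lambda_n\ell^2$ and $\mathbb E\Lambda_n^2\le e^{\theta^2}$. By (20) and the Cauchy–Schwarz inequality, the right side of (19) is $O(1/n)$. This proves the first inequality.

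For the second, let $k_n\to k$ be the Neyman–Pearson threshold for $\Lambda_n$. Then
$$\pi_{n,n}-\pi_{n-d,n}\ge\mathbb E\big[(\Lambda_n-k_n)_+-(\Lambda_{n-d}-k_n)_+\big].$$
Given $\Lambda_{n-d}$, the conditional expectation on the right is non-negative by Jensen's inequality. For fixed $d$,
$$\sqrt n\,\mathbb E(\Lambda_n/\Lambda_{n-d}-1)_+\longrightarrow\theta\,\mathbb E\Big(\sum_{i\le d}f(X_i)\Big)_+\ge c\sqrt d.$$
Hence, for a small fixed $\varepsilon>0$, that conditional expectation is at least $c'\sqrt{d/n}$ on the event $|\Lambda_{n-d}-k_n|\le\varepsilon\sqrt{d/n}$.

By the Berry–Esseen theorem for $\log\Lambda_{n-d}$, this event has probability at least $(c''\sqrt d-C)/\sqrt n$ for large $n$. The constants do not depend on $d$. So $\liminf_n n(\pi_{n,n}-\pi_{n-d,n})\to\infty$ as $d\to\infty$, and a large fixed $d$ completes the proof. ∎

*Proof of Theorem 2.2.* Use Model II with
$$q=\lceil(\log n)^2\rceil,\qquad a=Q^{-3},\qquad g_S(t)=1_{[h(X_S)\le t]}-p.$$
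Put $t_\pm=H_n^{-1}(p\pm n^{-1/4})$. For $n$ so large that $aQ\le c_0$, define
$$L_u=\inf\big(\{t\in[t_-,t_+):\varphi_u^\circ(t)\ge\omega\}\cup\{t_+\}\big).$$
For the remaining $n$, take $L_u=H_n^{-1}(p)$.

We use the standard decoupling bound, which follows from Definition 1.2 by induction (cf. Yoshihara, 1976). If $k$ intervals of indices are more than $q$ apart, the joint law of the corresponding blocks is within $(k-1)\beta(q)$ in total variation of the product of their laws. Here $\beta(q)=O(n^{-r})$ for every $r$.

*Moment bounds.* For every even $k$, at $t=\xi$ and uniformly in $i$,
$$\|H_n(\xi)-p\|_k+\|d_i-g_1(X_i)\|_k\le C_k\sqrt{Q/n}.$$
To see this, discard the fraction $O(Q/n)$ of $m$-sets outside $\mathcal S$ and expand the $k$th power. For $d_i$, the relevant index sets are the sets $S\setminus i$. A term has mean $O(\beta(q))$ if one of its $k$ index sets is more than $q$ away from all the others. The remaining terms form a fraction $O((Q/n)^{k/2})$.

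The same argument, with distance $3q$, applies to the centred versions of the variables $g_1(X_i)\sum_{|j-i|\le q}g_1(X_j)$. These variables are bounded by $Q$, and the average of their means is $\sigma^2/m^2+O(1/n)$. Consequently
$$\|V(\xi)/n-\sigma^2/m^2\|_k\le C_kQ^{3/2}/\sqrt n.\tag{21}$$
It follows that the event
$$\mathcal E=\big\{|H_n(\xi)-p|<n^{-1/4},\ V(\xi)\ge n\sigma^2/(2m^2)\big\}$$
has probability $1-O(n^{-r})$ for every $r$.

*Coverage.* On $\mathcal E$ we have $t_-\le\xi<t_+$. Since $\sum_i|d_i(t)-d_i(\xi)|\le n|H_n(t)-H_n(\xi)|$,
$$|V(t)-V(\xi)|\le2Qn\,|H_n(t)-H_n(\xi)|.\tag{22}$$
For $t\in[t_-,t_+)$ the right side is at most $4Qn^{3/4}$. The same bound holds for convex combinations of these arrays. As $a\Gamma=n/Q$, all of them are regular on $\mathcal E$ for large $n$.

By Lemma 4.3, $\varphi_u^\circ(t)$ is then non-decreasing on $[t_-,t_+)$ with values in $[0,1]$. So on $\mathcal E$ the conditional probability of $L_u\le\xi$, given the data, is $\varphi_u^\circ(\xi)$.

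On $\mathcal E$, the bounds (3), (10) and (14) give $\psi_S\le Ca\le1$ at $t=\xi$. Hence $\varphi_u^\circ(\xi)$ agrees on $\mathcal E$ with
$$u+\langle g_S\min(\psi_S,1)\rangle,$$
which is always bounded by $n+1$ in absolute value. The variable $\psi_S$ involves only observations more than $q$ away from $S$. Decoupling at most $2m+1$ intervals therefore gives $\mathbb E[g_S\min(\psi_S,1)]=O(\beta(q))$. Thus, for every $r$,
$$|\mathbb P(L_u\le\xi)-u|\le Cn\big(\beta(q)+\mathbb P(\mathcal E^c)\big)=O(n^{-r}).$$

*Location.* We have $s(t)=\frac nm(H_n(t)-p)+O(Q)$. By (21) and (22), on $\mathcal E$ and uniformly in $t\in[t_-,t_+)$,
$$\Big|Y(t)-\frac nm(H_n(t)-p_n)\Big|\le CQ\sqrt n\,|H_n(t)-p_n|+O_p(Q^{3/2}).$$
Now (15) gives (1) with $\Delta_n=O_p(1/(an))=O_p((\log n)^6/n)$. ∎
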